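# The Cross-Correlogram Determines Two Leaky Integrate-and-Fire Neurons with Shared White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two neurons that share input but differ in their parameters typically have an asymmetric spike cross-correlogram. We ask whether different kinds of heterogeneity can cancel. For uncoupled leaky integrate-and-fire neurons without refractoriness, driven by white noise with any correlation $0<|c|<1$, we prove that they cannot. On an arbitrarily short interval around zero lag, the correlogram determines $c$, both time constants, and both dimensionless thresholds and resets. For non-linear neurons with analytic drifts, it determines both drift functions, and also the resets unless a drift is periodic, provided that $c$ avoids a countable set whose only rational members are $0$ and $\pm\frac12$. We also compute the leading asymmetry at short lags.

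## I. Introduction

Neighboring cortical neurons receive strongly overlapping input [1], which leaves a peak in the cross-correlogram of their spike trains. For integrate-and-fire neurons with weakly correlated input, linear response theory describes this peak [2,3]. Deniz and Rotter [4] reached strong correlations by expanding the solution of the two-dimensional Fokker-Planck equation in single-neuron eigenfunctions. They found numerically that unequal mean inputs, variances or time constants each skew the correlogram, and they pointed out that spike timing dependent plasticity could turn this skew into network structure. This raises a converse question. Can one heterogeneity be tuned against another so that two different neurons have a symmetric correlogram? More generally, can two different pairs have the same correlogram? We show that for leaky integrate-and-fire (LIF) neurons with white noise and $0<|c|<1$ both answers are no. For all but countably many $c$, the result extends to non-periodic analytic drifts.

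Asymmetric correlograms have also been computed for finite synaptic potentials [5] and for threshold crossings of Gaussian processes, where the neuron with the higher rate or lower threshold leads [6,7]. The closest uniqueness results concern a single diffusion and use its passage time statistics [8,9]. We know of none based on the cross-correlogram alone. Our proof examines the corner of voltage space where the two thresholds meet. The leading exponent there is familiar from first passage problems for correlated Brownian motions [10–12], and the method of expansion is due to Kondrat'ev [13]. We compute how each Taylor coefficient of the drifts first enters this expansion and show that the dependence can be inverted. The resets require a separate argument, similar in spirit to the use of corners in inverse scattering [14].

## II. Model and Theory

Consider two uncoupled neurons

$$\dot V_a=F_a(V_a)+\sigma_a\xi_a,\qquad a=1,2,$$

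driven by unit white noises with correlation coefficient $c$. On reaching the threshold $V_{ta}$, neuron $a$ fires and is reset at once to $V_{ra}<V_{ta}$. Spikes cannot reveal the origin or the unit of the voltage axis, so we use the variables $U_a=(V_{ta}-V_a)/\sigma_a$. They obey

$$dU_a=-b_a(U_a)\,dt+dW_a,\qquad d\langle W_1,W_2\rangle=c\,dt, \tag{1}$$

and jump from $0$ to $\ell_a=(V_{ta}-V_{ra})/\sigma_a$ at each spike. The drift toward threshold is $b_a(u)=F_a(V_{ta}-\sigma_au)/\sigma_a$. We denote its Taylor coefficients at $0$ by $\beta_{a,k}$ and put $d_a=b_a(0)$.

We call the pair *admissible* if $0<|c|<1$, each $b_a$ is real analytic on a neighborhood of $[0,\infty)$, and $\liminf_{u\to\infty}b_a(u)>0$. This includes quadratic and exponential integrate-and-fire neurons with finite threshold and reset. For LIF neurons, $F_a(V)=\mu_a-V/\tau_a$ with $0<\tau_a<\infty$, and

$$b_a(u)=d_a+\frac{u}{\tau_a},\qquad d_a=\frac{\mu_a-V_{ta}/\tau_a}{\sigma_a}. \tag{2}$$

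The dimensionless threshold and reset of [4] are $x_t=-d_1\sqrt{\tau_1}$ and $x_r=x_t-\ell_1/\sqrt{\tau_1}$, and likewise $y_t,y_r$ for neuron 2.

An admissible pair has a unique stationary density $P(u,v)$, which we extend by zero outside the positive quadrant (Appendix A). Let $J_1(v)\,dv$ be the rate of those spikes of neuron 1 that occur while $U_2\in dv$, and define $J_2(u)\,du$ analogously. In the sense of distributions,

$$\mathcal LP=[\delta_0(u)-\delta_{\ell_1}(u)]\,J_1(v)+J_2(u)\,[\delta_0(v)-\delta_{\ell_2}(v)], \tag{3}$$

where

$$\mathcal LP=\tfrac12\Delta_cP+\partial_u\big(b_1(u)P\big)+\partial_v\big(b_2(v)P\big),\qquad \Delta_c=\partial_u^2+2c\,\partial_u\partial_v+\partial_v^2 .$$

Set

$$\alpha=\arccos(-c),\qquad \gamma=\frac{\pi}{\alpha}>1,\qquad q=e^{i\alpha},\qquad s=\sin\alpha=\sqrt{1-c^2}.$$

The coordinate $z=v+qu=\rho e^{i\theta}$ maps the quadrant to the sector $0<\theta<\alpha$. It turns $\Delta_c$ into $s^2$ times the Laplacian.

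A *corner solution* is a function $Q$ on a disc around the origin that belongs to the Sobolev space $W^{1,p}$ for all $p<2$, vanishes outside the quadrant, and solves $\mathcal LQ=0$ inside it. It is analytic up to both sides away from the vertex, and its fluxes are

$$J_1[Q](v)=\tfrac12\partial_uQ(0,v),\qquad J_2[Q](u)=\tfrac12\partial_vQ(u,0).$$

The density $P$ is a corner solution with fluxes $J_1,J_2$, and it is positive inside the quadrant near the origin (Appendix A).

The harmonic modes of the sector are $P_{m,0}=\frac{2}{\gamma s}\operatorname{Im}z^{m\gamma}$ for $m\ge1$. The first is symmetric in $u,v$ and has fluxes $v^{\gamma-1}$ and $u^{\gamma-1}$. For $j\ge1$, let $P_{m,j}$ be homogeneous of degree $m\gamma+j$, vanish on both sides, and solve

$$\tfrac12\Delta_cP_{m,j}=-\sum_{k=0}^{j-1}\Big[\beta_{1,k}\,\partial_u\big(u^kP_{m,j-1-k}\big)+\beta_{2,k}\,\partial_v\big(v^kP_{m,j-1-k}\big)\Big]. \tag{4}$$

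This is a Dirichlet problem for $\partial_\theta^2+(m\gamma+j)^2$ on $[0,\alpha]$. It has a unique solution when $\sin j\alpha\neq0$.

**Lemma 1** (Appendix B). *Let $K\ge1$ and suppose that $\sin j\alpha\ne0$ for $1\le j\le K$. Every corner solution has an expansion*

$$Q=\sum_{m\gamma+j\le\gamma+K}A_mP_{m,j}+w,\qquad |w|+\rho|\nabla w|=O(\rho^{\gamma+K+\eta}),$$

*with constants $A_m$ and some $\eta>0$. The degrees $m\gamma+j$ in the sum are pairwise distinct. If $Q>0$ inside the quadrant, then $A_1>0$.*

For $K=2$ the hypothesis holds whenever $0<|c|<1$. For irrational $\gamma$ it holds for every $K$.

The amplitudes $A_m$ depend on the global solution, but we will need only that $A_1>0$. To isolate the $k$-th Taylor coefficients of the drifts, let $R_k$ be the homogeneous solution of

$$\tfrac12\Delta_cR_k=-\partial_u\big(u^kP_{1,0}\big) \tag{5}$$

that has degree $\gamma+k+1$ and vanishes on both sides. Write its fluxes as $J_1[R_k]=X_kv^{\gamma+k}$ and $J_2[R_k]=Y_ku^{\gamma+k}$. By Eq. (4) and the symmetry of $P_{1,0}$,

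$$\begin{aligned}
J_1[P_{1,k+1}]&=(X_k\beta_{1,k}+Y_k\beta_{2,k}+\text{l.o.})\,v^{\gamma+k},\\
J_2[P_{1,k+1}]&=(Y_k\beta_{1,k}+X_k\beta_{2,k}+\text{l.o.})\,u^{\gamma+k}.
\end{aligned} \tag{6}$$

Here and below, "l.o." denotes terms that depend only on $c$ and on the $\beta_{a,j}$ with $j<k$. They are absent for $k=0$.

## III. Spike Train Correlations

For stationary spike trains $\mathbb S_a$ with rates $r_a$, the pair density and the correlogram are

$$G(t)=\langle\mathbb S_1(t)\,\mathbb S_2(0)\rangle,\qquad C_{12}(t)=G(t)-r_1r_2 .$$

As in [4], $G(t)$ for $t>0$ is the firing rate of neuron 1 started from the measure $J_2$. This follows from the strong Markov property at the spikes of neuron 2. Define

$$\hat G_\pm(\kappa)=\int_0^\infty e^{-\kappa^2t/2}\,G(\pm t)\,dt .$$

Let $\psi(u)$ be the mean of $e^{-\kappa^2t_1/2}$, where $t_1$ is the first spike time of neuron 1 started at $u$. Summing over its successive spikes gives

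$$\hat G_+(\kappa)=\frac{1}{1-\psi(\ell_1)}\int_0^\infty\psi(u)\,J_2(du). \tag{7}$$

Exchanging the neurons gives $\hat G_-$. For large $\kappa$ the integral concentrates at the corner.

**Lemma 2** (Appendix C). *For an admissible pair, under the hypothesis of Lemma 1 and as $\kappa\to\infty$,*

$$\hat G_\pm=\sum_{m\gamma+j\le\gamma+K}A_m\,\Gamma(m\gamma+j)\,g^\pm_{m,j}\,\kappa^{-m\gamma-j}+o(\kappa^{-\gamma-K}). \tag{8}$$

*Here $A_1>0$ and $g^\pm_{1,0}=1$. For $0\le k<K$,*

$$\begin{pmatrix}g^+_{1,k+1}\\ g^-_{1,k+1}\end{pmatrix}=\begin{pmatrix}D_k&X_k\\X_k&D_k\end{pmatrix}\begin{pmatrix}\beta_{1,k}\\ \beta_{2,k}\end{pmatrix}+\text{l.o.}, \tag{9}$$

*where*

$$D_k=Y_k+E_k,\qquad E_k=\sum_{m=1}^{k+1}\frac{k!}{m!}\,2^{m-k-1}\,\frac{\Gamma(\gamma+m)}{\Gamma(\gamma+k+1)} . \tag{10}$$

At each order, the two flanks of the correlogram thus supply two equations for two new Taylor coefficients. The matrix in Eq. (9) has eigenvalues $D_k\pm X_k$.

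Let $\mathcal E$ be the set of $c\in(-1,1)$ for which either $\gamma$ is rational, or $X_k(D_k^2-X_k^2)=0$ for some $k\ge0$. This set does not depend on the neurons.

**Lemma 3** (Appendix D). *For $0<|c|<1$,*

$$X_0=\frac{c}{1-c^2},\qquad D_0+X_0=\frac{c}{1+c},\qquad D_0-X_0=-\frac{c}{1-c}, \tag{11}$$

$$D_1+X_1=-\frac{(\gamma+2)\,c^2}{2(\gamma+1)(1-c^2)},\qquad D_1-X_1=\frac{\gamma+2+(1-c^2)^{-1}}{2(\gamma+1)}, \tag{12}$$

*and none of these numbers vanishes. The set $\mathcal E$ is countable, and its only rational members are $0$ and $\pm\frac12$.*

We say that two pairs, the second marked by tildes, have *matching correlograms* if

$$\tilde C_{12}(t)=\lambda\,C_{12}(t)+\lambda_0\qquad\text{for almost all }|t|<\varepsilon$$

with some $\varepsilon>0$, $\lambda>0$ and $\lambda_0\in\mathbb R$. The normalization, the baseline and the firing rates are therefore not assumed known.

**Theorem 1.** *Two LIF pairs with $0<|c|,|\tilde c|<1$ and matching correlograms have the same seven parameters $c,\tau_1,x_t,x_r,\tau_2,y_t,y_r$.*

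**Theorem 2.** *Let two admissible pairs have matching correlograms, with $c\notin\mathcal E$. Then $\tilde c=c$, and $\tilde b_a=b_a$ on $[0,\infty)$ for $a=1,2$. If $\tilde\ell_a\neq\ell_a$, then $b_a$ is periodic with period $\min(\ell_a,\tilde\ell_a)$.*

Both theorems are proved in Appendix E. The exponent $\gamma$ gives $c$, and Eq. (9) gives the drifts. If the resets differed, the difference of the suitably scaled densities would form a second corner solution at the nearer reset. Its flux would equal the flux at threshold, and this forces the drift to repeat itself.

Theorem 2 covers, for example, the value $c=0.9$ used in [4].

## IV. Relation to Perturbative Approaches

Linear response theory provides a check on the expansion, although the proofs do not use it. To first order in $c$, the cross-spectrum is $c\chi_1\bar\chi_2$, where $\chi_a$ is the susceptibility of neuron $a$ [2,3]. For constant drifts, $\chi_a=2r_a/(d_a+\sqrt{d_a^2+\kappa^2})$ with $\kappa^2=2i\omega$ [15]. At high frequency,

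$$c\chi_1\bar\chi_2=4c\,r_1r_2\big[\,|\kappa|^{-2}+d_2\kappa^{-3}+d_1\bar\kappa^{-3}+\dots\big].$$

The same three terms result from formally inserting Eqs. (8) and (11) into $\hat G_+(\kappa)+\hat G_-(\bar\kappa)$, with $\gamma\approx2-4c/\pi$ and the uncorrelated amplitude $A_1=2r_1r_2$.

The next coefficient goes beyond linear response. By Eq. (12), the sum $1/\tau_1+1/\tau_2$ enters it only at order $c^2$.

## V. Asymmetric Correlations

Exchanging the neurons replaces $C_{12}(t)$ by $C_{12}(-t)$. We can therefore apply the theorems to a pair and its mirror image.

**Corollary.** *Consider a LIF pair with $0<|c|<1$, or an admissible pair with non-periodic drifts and $c\notin\mathcal E$. Then $C_{12}$ is even on some interval around zero if and only if $b_1=b_2$ and $\ell_1=\ell_2$.*

The "if" part follows from uniqueness of the stationary state. In particular, the asymmetry $\mathcal A=\int_0^\infty|C_{12}(t)-C_{12}(-t)|\,dt$ studied in [4] is strictly positive unless $(\tau_1,x_t,x_r)=(\tau_2,y_t,y_r)$.

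The exception for periodic drifts is necessary. Let $b_1>0$ have period $\ell_1$. Attach to neuron 1 a counter $L\in\{0,\dots,n-1\}$ that decreases by one modulo $n$ at each of its spikes. Start the counter uniformly and independently of the stationary pair. Then $U_1+\ell_1L$ is a stationary neuron with drift $b_1$ and reset $n\ell_1$. It emits every $n$-th spike of the original neuron, with an independent uniform offset, so the correlogram is divided by $n$. Starting from identical neurons, we obtain a symmetric correlogram between neurons whose rates differ by the factor $n$. Perfect integrators, whose drift is constant, are an example. The leak is thus essential in Theorem 1.

The expansion also gives the direction of the asymmetry. For an exponential window of width $T$, define

$$\mathcal W(T)=\frac{\int_0^\infty e^{-t/T}\,[G(t)-G(-t)]\,dt}{\int_0^\infty e^{-t/T}\,[G(t)+G(-t)]\,dt}.$$

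Positive values mean that neuron 2 tends to fire first.

**Theorem 3.** *For every admissible pair, as $T\to0$,*

$$\mathcal W(T)=\frac{\gamma\,c}{1-c}\,(d_2-d_1)\sqrt{T/8}+O\big(T^{\min(\gamma,2)/2}\big). \tag{13}$$

*Proof.* Lemma 2 with $K=2$ gives

$$\hat G_\pm=A_1\Gamma(\gamma)\kappa^{-\gamma}\big[1+\gamma g^\pm_{1,1}\kappa^{-1}+O(\kappa^{-\min(\gamma,2)})\big].$$

By Eqs. (9) and (11), $g^+_{1,1}-g^-_{1,1}=c\,(d_2-d_1)/(1-c)$. Now put $\kappa=\sqrt{2/T}$. ∎

For $c>0$, the neuron with the larger drift at threshold, in units of its noise, leads at short lags. This need not be the neuron with the higher rate. Moving the reset of a LIF neuron gives it any positive rate without changing $d_a$.

The numerator of $\mathcal W$ is the mean weight change of a synapse from neuron 2 to neuron 1 under additive pair-based plasticity with an antisymmetric exponential window, as long as the synapse does not affect spiking. Consider a finite population with distinct $d_a$ and pairwise input correlations in $(0,1)$, not necessarily equal. For all sufficiently short windows, Eq. (13) shows that the potentiated synapses point from larger to smaller $d_a$. They therefore form no directed loop.

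## VI. Discussion and Conclusions

For LIF neurons with correlated white noise, no difference in time constant, dimensionless threshold or dimensionless reset can be hidden by adjusting the others. For $c\notin\mathcal E$, the correlogram near zero lag determines even two arbitrary admissible drift functions. The proof does not require solving the Fokker-Planck equation, because the global solution enters the coefficients we use only through a common positive factor.

These are uniqueness statements for exact data, and we make no claim about stable reconstruction from finite recordings. Synaptic filtering and refractoriness are not covered. The remainder in Eq. (13) is not uniform as $c\to1$. At $c=0.9$, where $\gamma\approx1.17$, the window may have to be very short before the first term dominates. We do not know whether Theorem 2 actually fails at any nonzero $c\in\mathcal E$.

## Appendix A: Stationary density and corner solutions

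Each neuron alone is a regenerative process with finite mean interspike interval, so the time-averaged laws of the pair are tight. Spike times depend almost surely continuously on the initial state. The Krylov–Bogolyubov argument then provides a stationary law.

Let $P$ be any stationary law. Between spikes the pair is a non-degenerate planar diffusion. It does not hit the origin, so the neurons never fire simultaneously. The stationary mean of Itô's formula for a test function gives Eq. (3), where $J_a$ is a finite measure of mass $r_a$.

Finite measures in the plane belong to $W^{-1,p}_{\rm loc}$ for $1<p<2$. Elliptic regularity therefore gives $P\in W^{1,p}_{\rm loc}$, so $P$ is a corner solution.

The reset lines cut the quadrant into four open rectangles, in each of which $\mathcal LP=0$. The diffusion reaches every open subset of the quadrant with positive probability. By the strong maximum principle, $P>0$ in all four rectangles. Any two stationary laws are thus equivalent. Since distinct ergodic laws are mutually singular, the stationary law is unique.

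Now let $Q$ be any corner solution. It vanishes outside the quadrant, so its trace on both sides is zero. Boundary regularity for the Dirichlet problem makes $Q$ smooth up to the sides away from the vertex, and hence analytic there [16]. Integration by parts shows that, away from the vertex,

$$\mathcal LQ=\delta_0(u)\,J_1[Q](v)+J_2[Q](u)\,\delta_0(v). \tag{A1}$$

For $P$, this reasoning applies along the whole segment $v=0$, $0<u<\ell_1$. There $P$ is analytic up to the boundary, and $J_2=\frac12\partial_vP(u,0)$ by Eq. (3). The corresponding statement holds on the other side.

Finally, Sobolev embedding gives $Q\in L^p$ for every finite $p$. Rescaled elliptic estimates on dyadic annular sectors then yield

$$|Q|+\rho|\nabla Q|=O(\rho^{-1/2}). \tag{A2}$$

## Appendix B: Details of the corner expansion

We use Kondrat'ev's theorem [13] for the Dirichlet Laplacian in a sector. The pointwise form below follows from the weighted $L^2$ version by rescaled $W^{2,p}$ estimates on dyadic annular sectors.

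*Let $w$ be smooth up to the sides away from the vertex, and zero on the sides. Suppose that $w=O(\rho^{\nu})$ and $\Delta_cw=O(\rho^{\bar\nu-2})$, where $-\gamma<\nu<\bar\nu$. For every $\nu'\in(\nu,\bar\nu)$ there are constants $B_m$ such that*

$$w=\sum_{\nu\le m\gamma<\nu'}B_mP_{m,0}+w_1,\qquad |w_1|+\rho|\nabla w_1|=O(\rho^{\nu'}).$$

**Expansion.** Put $M=\gamma+K$. Let $M'$ be the smallest number $m\gamma+j$, with $m\ge1$ and $j\ge0$, that exceeds $M$. For $m\gamma\le M$, define

$$\Phi_m=\sum_{0\le j\le M-m\gamma}P_{m,j}.$$

Equation (4) gives $\mathcal L\Phi_m=O(\rho^{M'-2})$.

Suppose that $w=Q-\sum A_m\Phi_m$ satisfies $|w|+\rho|\nabla w|=O(\rho^\nu)$ with $-\gamma<\nu<M'$. Then $\Delta_cw=O(\rho^{\bar\nu-2})$ with $\bar\nu=\min(\nu+1,M')$. Apply the theorem and replace $A_m$ by $A_m+B_m$. For the modes concerned, $\Phi_m-P_{m,0}$ contains only degrees at least $\nu+1$. The new remainder therefore satisfies the bound with any chosen exponent $\nu'<\bar\nu$.

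By Eq. (A2) we can start from $\nu=-\frac12$ and $A_m=0$. Finitely many steps give an exponent larger than $M$.

**Distinct degrees.** Suppose that $m\gamma+j=m'\gamma+j'\le M$ with $m>m'$. Then $(j'-j)\alpha=(m-m')\pi$ with $1\le j'-j\le K$, contrary to the hypothesis.

**Positivity.** Let $Q>0$ inside the quadrant, so that $A_1\ge0$. If $A_1=0$, then $Q=O(\rho^{\gamma+1})$, because $2\gamma>\gamma+1$. Put $\nu=\gamma+\frac12$ and

$$\phi(\theta)=\sin\gamma\theta+\delta\sin^2\gamma\theta,\qquad \delta=\frac{\nu^2-\gamma^2}{4\gamma^2}.$$

On $[0,\alpha]$,

$$\phi''+\nu^2\phi=2\delta\gamma^2+(\nu^2-\gamma^2)(\sin\gamma\theta-\sin^2\gamma\theta)+\delta\nu^2\sin^2\gamma\theta\ \ge\ 2\delta\gamma^2 .$$

The drift terms in $\mathcal L(\rho^\nu\phi)$ are $O(\rho^{\nu-1})$, so $\mathcal L(\rho^\nu\phi)>0$ in a small sector $\rho\le\rho_0$. Take $\rho_0$ so small that the maximum principle holds for $\mathcal L$ there.

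Positivity of $Q$ and Hopf's lemma at the two endpoints of the arc $\rho=\rho_0$ give $Q\ge\epsilon\rho^\nu\phi$ on that arc, for some $\epsilon>0$. The maximum principle extends this inequality to the sector, which contradicts $Q=O(\rho^{\gamma+1})$. This proves Lemma 1. ∎

## Appendix C: Expansion of the correlogram

The function $\psi$ is decreasing, takes values in $[0,1]$, and solves

$$\psi''-2b_1\psi'=\kappa^2\psi,\qquad \psi(0)=1 .$$

Fix a small $\delta\in(0,\ell_1)$. For large $\kappa$, the function $\cosh(\kappa(u-\delta)/2)/\cosh(\kappa\delta/2)$ is a supersolution on $[0,2\delta]$. Hence $\psi(u)\le2e^{-\kappa\delta/2}$ for $u\ge\delta$. Up to an exponentially small error, Eq. (7) reduces to $\int_0^\delta\psi J_2\,du$.

Put $y=\kappa u$. Define polynomials $h_j$ by $h_0=1$ and, for $j\ge1$,

$$h_j''-2h_j'=2\sum_{k=0}^{j-1}\beta_{1,k}\,y^k\,(h_{j-1-k}'-h_{j-1-k}),\qquad h_j(0)=0 .$$

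Apply the operator $\partial_y^2-2\kappa^{-1}b_1(y/\kappa)\partial_y-1$ to

$$\psi_N=e^{-y}\sum_{j\le N}\kappa^{-j}h_j(y).$$

The result is $O(\kappa^{-N-1})$ uniformly on $0\le y\le\kappa\delta$. The difference $\psi-\psi_N$ vanishes at the left endpoint and is exponentially small at the right one. By the maximum principle, $\psi-\psi_N=O(\kappa^{-N-1})$ uniformly on this interval.

Choose $N>\gamma+K$. Since $J_2$ has finite mass, we may replace $\psi$ by $\psi_N$. Insert the expansion of $J_2$ from Lemma 1 and integrate term by term, using

$$\int_0^\infty u^{\nu-1}(\kappa u)^me^{-\kappa u}\,du=\Gamma(\nu+m)\,\kappa^{-\nu}.$$

The remainder of $J_2$ contributes $O(\kappa^{-\gamma-K-\eta})$. This gives Eq. (8) with $g^+_{1,0}=1$.

The coefficient $g^+_{1,k+1}$ depends only on $c$ and on Taylor coefficients of order at most $k$. Those of order exactly $k$ enter in two ways. The product of $J_2[P_{1,k+1}]$ with $h_0$ contributes $Y_k\beta_{1,k}+X_k\beta_{2,k}$, by Eq. (6). The product of $u^{\gamma-1}$ with $h_{k+1}$ contributes through the coefficient of $\beta_{1,k}$ in $h_{k+1}$. That coefficient is the polynomial solution of $h''-2h'=-2y^k$ with $h(0)=0$, namely

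$$h(y)=\sum_{m=1}^{k+1}\frac{k!}{m!}\,2^{m-k-1}\,y^m .$$

Its contribution is $E_k\beta_{1,k}$. Exchanging the neurons gives the second row of Eq. (9). The amplitude $A_1$ is the same on both sides because $P_{1,0}$ is symmetric. This proves Lemma 2. ∎

## Appendix D: Evaluation of the coefficients

Assume $\sin(k+1)\alpha\ne0$ and put $n=\gamma+k+1$. We solve Eq. (5) with the ansatz

$$R_k=\frac{2}{\gamma s}\operatorname{Im}\sum_{m=0}^{k+1}\zeta_m\,u^mz^{n-m}.$$

Since $q+c=is$,

$$\Delta_c(u^mz^\nu)=m(m-1)\,u^{m-2}z^\nu+2is\,m\nu\,u^{m-1}z^{\nu-1}.$$

Applied to the sum, $\Delta_c$ must give $-2ku^{k-1}z^\gamma-2q\gamma u^kz^{\gamma-1}$. This holds if

$$\zeta_{k+1}=\frac{iq}{(k+1)s},\qquad \zeta_m=-\frac{(m+1)\zeta_{m+1}+2\delta_{mk}}{2is\,(n-m)}\quad(1\le m\le k). \tag{D1}$$

The boundary condition on $u=0$ requires $\zeta_0$ to be real. On $v=0$ we have $z=qu$ and $e^{i\gamma\alpha}=-1$, so the condition there gives

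$$\zeta_0=-\frac{\operatorname{Im}\sum_{m\ge1}\zeta_mq^{k+1-m}}{\sin(k+1)\alpha}. \tag{D2}$$

Differentiating on the two sides yields

$$X_k=\frac{n\zeta_0}{\gamma}+\frac{\operatorname{Im}\zeta_1}{\gamma s},\qquad Y_k=-\frac{1}{\gamma s}\operatorname{Im}\sum_{m=0}^{k+1}(n-m)\,\zeta_m\,q^{k-m}. \tag{D3}$$

**The first two orders.** For $k=0$ we obtain $\zeta_1=iq/s$ and $\zeta_0=c/s^2$. Hence

$$X_0=\frac{c}{s^2},\qquad Y_0=-\frac1{s^2},\qquad E_0=1 .$$

For $k=1$ we obtain $\zeta_2=iq/(2s)$, $\zeta_1=-\bar q/(2s^2(\gamma+1))$ and $\zeta_0=-1/(4s^2)$. Hence

$$X_1=-\frac{\gamma+3}{4(\gamma+1)s^2},\qquad Y_1=-\frac{1}{4s^2},\qquad E_1=\frac{\gamma+2}{2(\gamma+1)} .$$

Equations (11) and (12) follow.

**All orders.** Let $c$ be rational and different from $0,\pm\frac12$. By Niven's theorem, the only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ [17]. Thus $\gamma$ is irrational.

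The Gelfond–Schneider theorem states that every value of $x^y$ is transcendental if $x\ne0,1$ is algebraic and $y$ is algebraic and irrational [17]. Here $q$ is algebraic and $-1$ is a value of $q^\gamma$. Therefore $\gamma$ is transcendental.

Keep $\alpha$ fixed, and regard $\gamma$ as a free real variable in Eqs. (10) and (D1)–(D3). These equations define $X_k$ and $D_k$ as rational functions of $\gamma$ with algebraic coefficients. A nonzero function of this kind cannot vanish at a transcendental point. It is therefore enough to show that $X_k$ and $D_k\pm X_k$ have nonzero limits as the free variable tends to infinity.

In this limit $\zeta_m\to0$ for $1\le m\le k$. Both $\zeta_0$ and $X_k$ tend to

$$X_k^\infty=-\frac{\cot\alpha}{(k+1)\sin(k+1)\alpha}\neq0 .$$

Moreover $E_k\to1/(k+1)$, and

$$Y_k\to-\frac{1}{(k+1)s^2}-X_k^\infty\,\frac{\sin k\alpha}{s}=-\frac{1}{k+1}+X_k^\infty\cos(k+1)\alpha .$$

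Consequently

$$D_k\pm X_k\to X_k^\infty\,[\cos(k+1)\alpha\pm1].$$

Both limits are nonzero because $\alpha/\pi$ is irrational. Hence $c\notin\mathcal E$. The values $c=0,\pm\frac12$ give rational $\gamma$ and belong to $\mathcal E$ by definition.

**Countability.** Restore $\gamma=\pi/\alpha$. For each $k$, the function $X_k(D_k^2-X_k^2)\sin^3(k+1)\alpha$ extends analytically to all $\alpha\in(0,\pi)$. It is nonzero at $c=9/10$, so its zeros are isolated. Only countably many $c$ give rational $\gamma$. This proves Lemma 3. ∎

## Appendix E: Proof of Theorems 1 and 2

**Step 1: the input correlation.** Matching correlograms satisfy $\tilde G=\lambda G+B$ on $(-\varepsilon,\varepsilon)$ for some constant $B$. Hence

$$\hat{\tilde G}_\pm-\lambda\hat G_\pm=2B\kappa^{-2}+O(e^{-\varepsilon\kappa^2/4}).$$

Apply Lemma 2 with $K=2$ to both pairs. In each expansion, the leading degree differs from $2$ because the input correlation is nonzero, and all other degrees exceed $2$. Neither expansion contains a term $\kappa^{-2}$, so $B=0$. Comparing leading terms gives $\tilde\gamma=\gamma$, hence $\tilde c=c$, and $\tilde A_1=\lambda A_1>0$.

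**Step 2: the drifts.** The degrees in Eq. (8) are distinct, so $\tilde g^\pm_{1,k+1}=g^\pm_{1,k+1}$ for $k<K$. Suppose the Taylor coefficients of the two pairs agree below order $k$. Then the lower-order terms in Eq. (9) agree. If $D_k^2\ne X_k^2$, the coefficients of order $k$ agree as well.

For LIF pairs, take $K=2$. Equations (11) and (12) give $\tilde d_a=d_a$ and $\tilde\tau_a=\tau_a$. For $c\notin\mathcal E$, the induction continues through all orders, and analyticity gives $\tilde b_a=b_a$. In both cases the two pairs have the same operator $\mathcal L$.

**Step 3: the flux.** Suppose the resets differ. After relabeling the pairs or the neurons, we may assume $\ell_1<\tilde\ell_1$.

Let $f(t,\cdot)$ be the measure obtained by evolving $J_2$ under the dynamics of neuron 1, extended by zero to $u<0$. It satisfies

$$\partial_tf=\tfrac12\partial_u^2f+\partial_u(b_1f)+G(t)\,[\delta_{\ell_1}(u)-\delta_0(u)].$$

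Define $\tilde f$ in the same way for the second pair. Since $\tilde G=\lambda G$ on $(0,\varepsilon)$, the threshold terms cancel in $\tilde f-\lambda f$. For small $\delta>0$, this difference solves the homogeneous equation in the rectangle $0<t<\varepsilon$, $-\delta<u<\ell_1$. It vanishes for $u<0$.

Holmgren's theorem states that a distributional solution of a linear equation with analytic coefficients which vanishes on one side of a non-characteristic curve also vanishes near that curve [18]. All parabolas $u=u_0-N(t-t_0)^2$ are non-characteristic here. Fix $t_0\in(0,\varepsilon)$, take $N$ large, and increase $u_0$ from negative values to $\ell_1$. This shows that $\tilde f=\lambda f$ throughout the rectangle. Letting $t\downarrow0$ gives

$$\tilde J_2=\lambda J_2\quad\text{on }(0,\ell_1). \tag{E1}$$

**Step 4: a second corner.** Put $H=\tilde P/\lambda-P$. On the rectangle $0<u<\ell_1$, $0<v<\min(\ell_2,\tilde\ell_2)$, it solves $\mathcal LH=0$ and is analytic up to the side $v=0$. On that side $H=0$, and $\partial_vH=0$ by Eq. (E1). The equation then forces all derivatives of $H$ to vanish there. Hence $H=0$ in the rectangle.

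Consider $Q(u,v)=H(\ell_1+u,v)$ on a small disc around the origin. It belongs to $W^{1,p}$ for all $p<2$, and we have just shown that it vanishes outside the quadrant. Near the point $(\ell_1,0)$ and for $v>0$, Eq. (3) for the two pairs gives

$$\mathcal LH=\delta_{\ell_1}(u)\,J_1(v),$$

because only the first pair has a reset line there. Thus $Q$ is a corner solution for the drifts $b_1(\ell_1+\cdot)$ and $b_2$. By Eq. (A1),

$$J_1[Q]=J_1[P]\quad\text{for small }v>0. \tag{E2}$$

**Step 5: the reset.** Expand both sides of Eq. (E2) by Lemma 1. The terms $v^{\gamma-1}$ show that $Q$ and $P$ have the same amplitude $A_1>0$.

Let $\beta^*_{1,k}$ be the Taylor coefficients of $b_1$ at $\ell_1$. If $\beta^*_{1,j}=\beta_{1,j}$ for all $j<k$, then the terms $v^{\gamma+k}$ and Eq. (6) give

$$X_k\,(\beta^*_{1,k}-\beta_{1,k})=0 .$$

Since $X_0\ne0$, we obtain $b_1(\ell_1)=b_1(0)$. For a LIF neuron this contradicts Eq. (2), which proves Theorem 1.

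For $c\notin\mathcal E$, every $X_k$ is nonzero, so all Taylor coefficients agree by induction. Analyticity gives $b_1(u+\ell_1)=b_1(u)$ for all $u\ge0$, which proves Theorem 2. ∎
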